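\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Hm}{H^{-1}_\alpha}
\newcommand{\Hp}{H^{1}_\alpha}
\newcommand{\QT}{\overline{Q}_T}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of local boundary null controllability for a $2\times2$ nonlinear degenerate parabolic system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the controllability results of Arias, Hajjaj and Sbai for two coupled parabolic equations with diffusion $x^\alpha$, $0\le\alpha<2$, and one control at $x=1$, with a necessary correction when $\alpha\ge1$. Under the Kalman condition and a non-resonance condition, one formula gives a null control for the linear system, and Cauchy's inequalities bound its cost by $C_0e^{M/T}$. Duhamel's principle and one contraction then handle a quadratic nonlinearity in the indirectly controlled component. Neither biorthogonal families nor a time iteration are used. For $\alpha<1$ we obtain the nonlinear theorem as originally stated, for small data in $\Hm\times\Hp$. For $\alpha\ge1$ that statement is false, and we prove its conclusion under a continuity and uniform smallness assumption. The original data can be kept, with solutions whose second component is in $L^4$, when $\alpha\le5/3$, but in general not beyond.
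\end{abstract}

\section{Introduction}

Boundary controllability of one-dimensional parabolic systems is usually proved by the moment method of Fattorini and Russell \cite{FR}. See \cite{FGT,BBGO} for coupled heat equations and \cite{AHSS,HMT} for linear degenerate systems. Arias, Hajjaj and Sbai \cite{AHS} studied the nonlinear system
\begin{equation}\label{sys}
\begin{cases}
y_t-(x^\alpha y_x)_x-Ay=f(y) & \text{in } Q_T=(0,T)\times(0,1),\\
y(t,1)=Bv(t) & \text{on }(0,T),\\
y(t,0)=0 & \text{on $(0,T)$, if } 0\le\alpha<1,\\
(x^\alpha y_x)(t,0)=0 & \text{on $(0,T)$, if } 1\le\alpha<2,\\
y(0,\cdot)=y_0=(y_{0,1},y_{0,2}) & \text{in }(0,1),
\end{cases}
\end{equation}
with state $y=(y_1,y_2)$, a real $2\times2$ matrix $A$, a vector $B\in\R^2$ and a scalar control $v$. Their main theorem asserts that small data can be steered to $y(T)=0$. The purpose of this paper is to give a simpler proof.

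Let $\mu_1,\mu_2$ be the eigenvalues of $A$. Put
\[
\kappa=\frac{2-\alpha}{2},\qquad \nu=\frac{|1-\alpha|}{2-\alpha},\qquad \lambda_n=\kappa^2j_n^2,
\]
where $j_1<j_2<\cdots$ are the positive zeros of the Bessel function $J_\nu$. The relevant conditions are
\begin{gather}
\operatorname{rank}[B\,|\,AB]=2,\label{rank}\\
\lambda_n-\lambda_l\ne\mu_2-\mu_1\quad\text{for all }n\ne l.\label{res}
\end{gather}
If \eqref{rank} holds, then in the basis $(B,AB)$ we have
\begin{equation}\label{normal}
A=\begin{pmatrix}0&a_1\\1&a_2\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix}.
\end{equation}

We begin with the linear system, that is, \eqref{sys} with $f=0$. The spaces $H^{\pm1}_\alpha$ are recalled in Section~\ref{sec:prel}. The following is \cite[Theorem 1.1]{AHS}; the assumption $\mu_1\neq\mu_2$ made there will not be needed.

\begin{theorem}\label{thm:lin}
Let $0\le\alpha<2$ and $T>0$. The linear system is null controllable at time $T$, for data in $(\Hm)^2$ and controls in $L^2(0,T)$, if and only if \eqref{rank} and \eqref{res} hold. In that case there is a null control, linear in $y_0$, such that
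\[
\|v\|_{L^2(0,T)}\le C_0e^{M/T}\|y_0\|_{\Hm},
\]
with $C_0,M$ independent of $T$. The corresponding solution belongs to $L^2(Q_T)^2\cap C^0([0,T];(\Hm)^2)$.
\end{theorem}

For the nonlinear system we assume, as in \cite{AHS}, that $A,B$ are given by \eqref{normal} and that $f:\R^2\to\R^2$ satisfies
\begin{equation}\label{hyp}
|f(y)-f(\tilde y)|\le C_f\,|y_2^2-\tilde y_2^2|,\qquad f(y_1,0)=0 .
\end{equation}
We call \emph{free solution} the solution $z=(z_1,z_2)$ of \eqref{sys} with $f=0$ and $v=0$.

\begin{theorem}\label{thm:main}
Let $0\le\alpha<2$ and $T>0$, and assume \eqref{res}, \eqref{normal} and \eqref{hyp}. There is $\delta>0$ with the following property. Suppose that either
\begin{enumerate}
\item[(a)] $\alpha<1$, $y_0\in\Hm\times\Hp$ and
\begin{equation}\label{small}
\|y_{0,1}\|_{\Hm}+\|y_{0,2}\|_{\Hp}\le\delta;
\end{equation}
\item[(b)] or $y_0\in(\Hm)^2$, $z_2\in C^0(\QT)$ and $\|y_0\|_{\Hm}+\|z_2\|_\infty\le\delta$.
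\end{enumerate}
Then there is $v\in C^1([0,T])$ for which \eqref{sys} has a unique solution
\begin{equation}\label{class}
y\in\big[L^2(Q_T)\cap C^0([0,T];\Hm)\big]\times C^0(\QT),
\end{equation}
and this solution satisfies $y(T)=0$.
\end{theorem}

The main theorem of \cite{AHS}, Theorem 1.3 there, is case (a) with $v\in L^2(0,T)$, but it is stated for all $\alpha\in[0,2)$.\footnote{The space of $y_{0,2}$ is written $H^1_{\alpha,0}$ in that statement and $\Hp$ in its proof.} \emph{It is false for every $\alpha\ge1$.} Indeed, the unbounded function $u(x)=\log(1-\log x)$ then belongs to $\Hp$, because $u(1)=0$ and
\[
\int_0^1x^\alpha u'(x)^2\,dx\le\int_0^1\frac{dx}{x(1-\log x)^2}=1 .
\]
No function in the class \eqref{class} has initial value $(0,\varepsilon u)$ with $\varepsilon\neq0$. The embedding $\Hp\subset C^0([0,1])$, implicit in \cite[Proposition 2.2]{AHS}, requires $\alpha<1$.

Thus (a) is the original theorem for every $\alpha$ for which it is true. Case (b) gives its conclusion for all $\alpha\in[0,2)$, for instance for uniformly small continuous data satisfying the Dirichlet conditions (Remark~\ref{rem:bounded}). One may prefer to keep the hypothesis \eqref{small} and weaken the conclusion. The Appendix shows that this works, with $L^4(Q_T)$ in place of $C^0(\QT)$, for $\alpha\le5/3$, and that it fails in general for $\alpha>5/3$.

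The proof in \cite{AHS} has two large components. The first is the theorem of \cite{BBGO} on families biorthogonal to complex exponentials, which requires ordering, gap and counting properties of the merged spectrum. The second is the source term method of Liu, Takahashi and Tucsnak \cite{LTT}, in the form of \cite{GS}, which joins controlled trajectories along an infinite partition of $(0,T)$. Marbach \cite{Mar} has recently given a streamlined account of this iteration, and of the Lebeau--Robbiano iteration for linear problems. We replace both components by direct formulas.
\begin{itemize}
\item The linear control is $v=P(\partial_t)(\chi g)$. Here $P$ is the product of the characteristic polynomials of the modes, $g$ is a scalar function encoding the free solution, and $\chi$ is a cut-off. One estimate, \eqref{comm}, yields the initial condition, the final condition and the cost. Real, complex and double eigenvalues of $A$ are treated together.
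\item The source produced at time $s$ is viewed as an initial datum and is removed within a third of the remaining time. Integrating these controls in $s$ takes the place of the iteration.
\end{itemize}
About the degenerate operator we use only its eigenfunctions, classical Bessel asymptotics and the maximum principle. No result of \cite{AHS}, and no controllability, observability or biorthogonality theorem, is used.

The first formula belongs to the flatness method. Cutting off an analytic output of the free solution is the idea of Martin, Rosier and Rouchon \cite{MRR}. It was applied to the strongly degenerate scalar equation by Moyano \cite{Moy}, and flatness was applied to two coupled heat equations by Colle, Loh\'eac and Takahashi \cite{CLT}. These are the closest works in method. Parametrizing modes by an infinite product is also known \cite{Meu}, and $\chi'$ is a rescaling of the bump function used by Tenenbaum and Tucsnak \cite{TT} for cost estimates. The fixed point with a weight vanishing at $T$ follows \cite{LTT}. What we add is the short derivation of the cost from \eqref{comm}, the superposition in place of the iteration, and the correction for $\alpha\ge1$.

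\subsection*{Plan of the paper}
Section~\ref{sec:prel} fixes the spaces and the notion of solution. Section~\ref{sec:spec} estimates the product $P$. Theorem~\ref{thm:lin} is proved in Section~\ref{sec:lin} and Theorem~\ref{thm:main} in Section~\ref{sec:nonlin}. The Appendix is not needed for either theorem.

\section{Preliminary results}\label{sec:prel}

Positive constants $c,C$ depend only on $\alpha,A,B$, while $C_T$ may also depend on $T$ and $C_f$. We write $|\cdot|$ for the Euclidean norm and the associated matrix norm.

\subsection{Functional framework}

Let $\Hp$ be the space of $u\in L^2(0,1)$, locally absolutely continuous on $(0,1]$, such that $x^{\alpha/2}u'\in L^2(0,1)$, $u(1)=0$, and also $u(0)=0$ if $\alpha<1$. Let $\Hm$ be its dual with pivot space $L^2(0,1)$. The form $\int_0^1x^\alpha u'w'$ on $\Hp$ defines the self-adjoint operator $Lu=-(x^\alpha u')'$, with domain
\[
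H^2_\alpha=\{u\in\Hp:\ x^\alpha u'\in H^1(0,1)\}.
\]
If $\alpha\ge1$, then $(x^\alpha u')(0)=0$ on this domain; see \cite{CMV}. The eigenvalues of $L$ are the $\lambda_n$, with the orthonormal basis of eigenfunctions \cite{Gue,Moy}
\[
\Phi_n(x)=-\frac{\sqrt{2\kappa}}{J_\nu'(j_n)}\,x^{\frac{1-\alpha}2}J_\nu(j_nx^\kappa)\in C^0([0,1]).
\]
We put $b_n=-\Phi_n'(1)=\sqrt{2\kappa\lambda_n}$. Classically \cite{Wat}, $j_{n+1}-j_n\to\pi$, $j_nJ'_\nu(j_n)^2\to2/\pi$, and $|J_\nu(r)|\le Cr^\nu$ for $r>0$. Hence
\begin{equation}\label{eig}
cn^2\le\lambda_n\le Cn^2,\qquad|\lambda_m-\lambda_n|\ge c|m^2-n^2|,\qquad\|\Phi_n\|_\infty\le Cn^{\nu+1/2}.
\end{equation}
For scalar or vector functions we write $u^n=\langle u,\Phi_n\rangle$. We use the norms $\|u\|_{H^k_\alpha}^2=\sum_n\lambda_n^k|u^n|^2$, $k=-1,1,2$, which are equivalent to the usual ones.

The semigroup $S(t)=e^{-tL}$ satisfies the maximum principle: it preserves positivity and is a contraction for $\|\cdot\|_\infty$. This is the Beurling--Deny criterion \cite[Section 1.3]{Dav}, which applies because $u\mapsto\min(u^+,1)$ maps $\Hp$ into itself and does not increase $\int_0^1 x^\alpha u'^2$.

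Write $(S*G)(t)=\int_0^tS(t-s)G(s)\,ds$, and let $u=S(\cdot)u_0+S*G$ with $G\in L^2(Q_T)$. Multiplying $(u^n)'+\lambda_nu^n=G^n$ by $2\lambda_nu^n$ gives
\[
\lambda_n|u^n(t)|^2+\lambda_n^2\int_0^t|u^n|^2\le\lambda_n|u_0^n|^2+\int_0^t|G^n|^2 .
\]
Summing over $n$, with or without first dividing by $\lambda_n^2$, we obtain
\begin{align}
\|u\|_{C^0([0,T];\Hm)}+\|u\|_{L^2(Q_T)}&\le C\big(\|u_0\|_{\Hm}+\|G\|_{L^2(Q_T)}\big),\label{en0}\\
\|u\|_{C^0([0,T];\Hp)}+\|Lu\|_{L^2(Q_T)}&\le C\big(\|u_0\|_{\Hp}+\|G\|_{L^2(Q_T)}\big).\label{en1}
\end{align}

\subsection{Well-posedness}

The \emph{non-homogeneous system} is \eqref{sys} with $f(y)$ replaced by a given source $F$. Put $A_n=A-\lambda_nI$.

\begin{definition}
Let $y_0\in(\Hm)^2$, $v\in L^2(0,T)$ and $F\in L^2(Q_T)^2$. A solution of the non-homogeneous system is a function $y\in L^2(Q_T)^2$ such that
\begin{equation}\label{mode}
(y^n)'=A_ny^n+b_nBv+F^n,\qquad y^n(0)=y_0^n\qquad(n\ge1).
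\end{equation}
It is a solution of \eqref{sys} if $F=f(y)$.
\end{definition}

For given $(y_0,v,F)$ there is clearly at most one solution. The definition is equivalent to the one by transposition used in \cite{AHS}, namely
\[
\iint_{Q_T}y\cdot G=\langle y_0,\varphi(0)\rangle-\int_0^TB\cdot\varphi_x(t,1)\,v(t)\,dt+\iint_{Q_T}F\cdot\varphi
\]
for all $G\in L^2(Q_T)^2$, where $-\varphi_t+L\varphi=A^*\varphi+G$ and $\varphi(T)=0$. Indeed, for $G=G_0(t)\Phi_n$ this is the variation of constants formula for \eqref{mode}. Such $G$ span a dense subspace, and both sides are continuous in $G$ by \eqref{en1}.

Let $E(t)=e^{tA}S(t)$, so that the free solution is $z=E(\cdot)y_0$. By the maximum principle,
\begin{equation}\label{max}
|E(t)\xi|\le C_T\,S(t)|\xi|,\qquad\|E(t)\xi\|_\infty\le C_T\|\xi\|_\infty\qquad(0\le t\le T).
\end{equation}

\begin{lemma}\label{lem:wp}
\begin{enumerate}
\item[(i)] If $F$ is bounded, then $E*F\in C^0(\QT)^2$ and $\|E*F\|_\infty\le C_T\|F\|_\infty$.
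\item[(ii)] Let $y_0\in(\Hm)^2$, $F\in L^2(Q_T)^2$, and $v\in C^1([0,T])$ with $v(0)=0$. Then the solution exists, belongs to $C^0([0,T];(\Hm)^2)$, and equals
\[
y=z+E*F+Wv,
\]
where $W$ is linear, $Wv\in C^0(\QT)^2$ and $\|Wv\|_\infty\le C_T\|v\|_{C^1}$.
\item[(iii)] If $\alpha<1$, \eqref{normal} holds and $y_0\in\Hm\times\Hp$, then $z_2\in C^0(\QT)$ and $\|z_2\|_\infty\le C_T(\|y_{0,1}\|_{\Hm}+\|y_{0,2}\|_{\Hp})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eig}, for $\xi\in(\Hm)^2$ the eigenfunction series of $E(t)\xi$ converges locally uniformly on $(0,\infty)\times[0,1]$, so its sum is continuous there. Now use \eqref{max} and dominated convergence.

(ii) Let $\ell(x)=x^{1-\alpha}$ if $\alpha<1$, and $\ell=1$ if $\alpha\ge1$. Integration by parts gives $\lambda_n\ell^n=b_n$. Therefore
\[
Wv=\ell Bv+E*\big(\ell\,(ABv-Bv')\big)
\]
satisfies \eqref{mode} with $y_0=0$ and $F=0$. The assertions follow from (i) and \eqref{en0}.

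(iii) We have $z_2=S(\cdot)y_{0,2}+S*(z_1+a_2z_2)$, and $\|z\|_{L^2(Q_T)}\le C_T\|y_0\|_{\Hm}$ by \eqref{en0}. So \eqref{en1} bounds $z_2$ in $C^0([0,T];\Hp)$. Finally, for $u\in\Hp$ the Cauchy--Schwarz inequality gives $\|u\|_\infty\le\int_0^1|u'|\le(1-\alpha)^{-1/2}\|u\|_{\Hp}$.
\end{proof}

\begin{remark}\label{rem:bounded}
Let $0\le\alpha<2$. Suppose that $y_{0,1}$ is bounded and that $y_{0,2}\in C^0([0,1])$ vanishes at $1$, and also at $0$ if $\alpha<1$. Then $y_{0,2}$ is a uniform limit of smooth $u\in H^2_\alpha$ that are constant near $0$, and for these $\|S(t)u-u\|_\infty\le t\|Lu\|_\infty$. Hence $z_2(t)\to y_{0,2}$ uniformly as $t\to0$, and $z_2\in C^0(\QT)$. By \eqref{max}, case (b) of Theorem~\ref{thm:main} applies as soon as $\|y_0\|_\infty$ is small.
\end{remark}

\section{Spectral properties of the coupled operator}\label{sec:spec}

For $s\in\mathbb C$ define
\begin{gather*}
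p_m(s)=\frac{\det(sI-A_m)}{\lambda_m^2}=\prod_{i=1,2}\Big(1+\frac{s-\mu_i}{\lambda_m}\Big),\\
P=\prod_{m\ge1}p_m,\qquad P_n=\prod_{m\ne n}p_m .
\end{gather*}
Both estimates of this section come from Euler's product
\begin{equation}\label{euler}
\prod_{k\ge1}\Big(1+\frac r{k^2}\Big)=\frac{\sinh\pi\sqrt r}{\pi\sqrt r}\le e^{\pi\sqrt r}\qquad(r>0).
\end{equation}
Since $\lambda_m\ge cm^2$, the functions $P$ and $P_n$ are entire, with real Taylor coefficients, and there is $\gamma>0$, independent of $n$, such that
\begin{equation}\label{growth}
|P(s)|+|P_n(s)|\le Ce^{\gamma\sqrt{|s|}} .
\end{equation}
The Cayley--Hamilton theorem gives $p_m(A_m)=0$. Hence
\begin{equation}\label{CH}
P(A_m)=0\quad\text{for all }m,\qquad P_n(A_m)=0\quad\text{for }m\ne n .
\end{equation}

\begin{lemma}\label{lem:inv}
If \eqref{res} holds, then $P_n(A_n)$ is invertible and $|P_n(A_n)^{-1}|\le e^{Cn}$.
\end{lemma}

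\begin{proof}
The matrix $P_n(A_n)$ is the product, over $m\ne n$ and $i=1,2$, of the matrices $N/\lambda_m$, where
\[
N=(\lambda_m-\lambda_n)I+(A-\mu_iI).
\]
The eigenvalues of $N$ are among $\lambda_m-\lambda_n$ and $\lambda_m-\lambda_n\pm(\mu_2-\mu_1)$, so $N$ is invertible by \eqref{res}. By \eqref{eig}, all but finitely many pairs $(m,n)$ satisfy $|\lambda_m-\lambda_n|\ge2|A-\mu_iI|$, and then $|N^{-1}|\le2/|\lambda_m-\lambda_n|$. Thus $|N^{-1}|\le C/(m-n)^2$ for all $m\ne n$, and
\[
|\lambda_mN^{-1}|=\big|I+\big((\lambda_n+\mu_i)I-A\big)N^{-1}\big|\le1+\frac{Cn^2}{(m-n)^2}.
\]
Each value $k=|m-n|$ occurs in at most four factors. By \eqref{euler}, the inverses of all partial products have norm at most $e^{Cn}$, and this passes to the limit.
\end{proof}

\section{Boundary controllability of the linear system}\label{sec:lin}

Call $q(s)=\sum_kq_ks^k$ a \emph{symbol} if it is a polynomial multiple of $P$ or of some $P_n$. For a holomorphic function $h$, put $q(\partial)h=\sum_kq_kh^{(k)}$.

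By \eqref{growth}, $|q(s)|\le C_qe^{(\gamma+1)\sqrt{|s|}}$. Cauchy's inequality on the circle $|s|=k^2$ gives $|q_k|\le C_qR^k/(k!)^2$, where $R=e^{\gamma+1}$ does not depend on $q$. If $h$ is holomorphic near the closed disc $|\zeta-t|\le r$, Cauchy's inequality for $h^{(k)}(t)$ now gives
\begin{equation}\label{cauchy}
\sum_{k\ge0}|q_kh^{(k)}(t)|\le C_q\,e^{R/r}\max_{|\zeta-t|\le r}|h(\zeta)| .
\end{equation}
The series converges locally uniformly, so $(q(\partial)h)'=(sq)(\partial)h$. By \eqref{cauchy}, $q(\partial)$ may be applied term by term to a locally uniformly convergent series of holomorphic functions. Note also that $q(\partial)e^{tA_m}=q(A_m)e^{tA_m}$.

\begin{proposition}\label{prop:control}
Assume \eqref{res} and \eqref{normal}. There is $M>0$ with the following property. For all $\tau>0$ and $\xi\in(\Hm)^2$ there is a real function $v_\tau[\xi]\in C^1(\R)$, supported in $[0,\min(\tau,1)]$, which steers the linear system from $\xi$ to $0$ in time $\tau$ and satisfies
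\begin{equation}\label{cost}
\|v_\tau[\xi]\|_{C^1}\le Ce^{M/\tau}\|\xi\|_{\Hm}.
\end{equation}
Moreover, $v_\tau[\xi](t)$ is linear in $\xi$ and measurable in $(\tau,\xi,t)$.
\end{proposition}

\begin{proof}
We may assume $\tau\le1$, and put $v_\tau=v_1$ for $\tau>1$. Let $z^n(t)=e^{tA_n}\xi^n$ be the modes of the free solution.

\smallskip
\emph{Step 1: one function encodes the free solution.} With $[\,\cdot\,]_2$ denoting the second component, set
\[
g(\zeta)=\sum_{m\ge1}\frac{\lambda_m^2}{b_m}\Big[P_m(A_m)^{-1}e^{\zeta A_m}\xi^m\Big]_2,\qquad\Re\zeta>0 .
\]
By \eqref{eig} and Lemma~\ref{lem:inv}, the $m$-th term is at most $Ce^{|A||\zeta|}e^{Cm-cm^2\Re\zeta}\|\xi\|_{\Hm}$ in modulus. We have $Cm-cm^2\Re\zeta\le-m+\beta/\Re\zeta$ with $\beta=(C+1)^2/(4c)$. So the series converges locally uniformly, $g$ is holomorphic, and
\begin{equation}\label{gbound}
|g(\zeta)|\le Ce^{\beta/\Re\zeta}\|\xi\|_{\Hm}\qquad(\Re\zeta>0,\ |\zeta|\le1).
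\end{equation}
Applying $P(\partial)$ and $P_n(\partial)$ term by term and using \eqref{CH}, we find
\begin{equation}\label{gid}
P(\partial)g=0,\qquad b_n\lambda_n^{-2}P_n(\partial)g=z_2^n .
\end{equation}

\emph{Step 2: the cut-off.} Define $K$ by $2K/3=2R+2\beta+1$, and let $M=6K$. Put
\[
\omega(\zeta)=\exp\Big(-\frac K\zeta-\frac K{\tau-\zeta}\Big),\qquad\chi(t)=\frac{\int_t^\tau\omega}{\int_0^\tau\omega}.
\]
Then $\chi(0)=1$, $\chi(\tau)=0$, and $\chi$ extends holomorphically to the strip $0<\Re\zeta<\tau$. We claim that for every symbol $q$, every $t\in(0,\tau)$ and $d=\min(t,\tau-t)$,
\begin{equation}\label{comm}
\big|q(\partial)(\chi g)(t)-\chi(t)\,q(\partial)g(t)\big|\le C\,C_q\,e^{M/\tau}e^{-1/d}\,\|\xi\|_{\Hm}.
\end{equation}

Consider the disc $|\zeta-t|\le d/2$. On it $|\zeta|\le1$, and both $\zeta$ and $\tau-\zeta$ have real part at least $d/2$. One of the two lies in the disc with diameter $[d/2,3d/2]$, so its reciprocal has real part at least $2/(3d)$. Hence $|\omega(\zeta)|\le e^{-2K/(3d)}$. Integration over the middle third of $(0,\tau)$ gives $\int_0^\tau\omega\ge\frac\tau3e^{-M/\tau}$. Since $d/2\le\tau/3$, on this disc we have
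\[
|\chi(\zeta)-\chi(t)|\le e^{M/\tau}e^{-2K/(3d)} .
\]
Apply \eqref{cauchy} to $h=(\chi-\chi(t))g$ with $r=d/2$, and use \eqref{gbound}. The coefficient of $1/d$ in the exponent is $2R+2\beta-2K/3=-1$, which proves \eqref{comm}.

\smallskip
\emph{Step 3: the control.} On $(0,\tau)$ define the real functions
\begin{gather*}
v=P(\partial)(\chi g),\qquad u_n=b_n\lambda_n^{-2}P_n(\partial)(\chi g),\\
y^n=\big(u_n'+(\lambda_n-a_2)u_n,\ u_n\big).
\end{gather*}
By \eqref{gid}, and \eqref{comm} with $q=P$ and $q=sP$,
\[
|v(t)|+|v'(t)|\le Ce^{M/\tau}e^{-1/d}\|\xi\|_{\Hm}.
\]
So the extension $v_\tau[\xi]$ of $v$ by zero is $C^1$ and satisfies \eqref{cost}. It is linear in $\xi$. It is measurable because each term of the series $P(\partial)(\chi g)(t)$ is continuous in $(\tau,\xi,t)$ for $0<t<\tau$.

Next, $(y^n)'=A_ny^n+b_nBv$ on $(0,\tau)$. The second row is the definition of $y_1^n$, and the first row reads
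\[
\big[(\partial+\lambda_n)(\partial+\lambda_n-a_2)-a_1\big]u_n=\lambda_n^2\,p_n(\partial)u_n=b_nv .
\]
Finally, by \eqref{gid}, and \eqref{comm} with $q=P_n$ and $q=sP_n$, both $u_n-\chi z_2^n$ and $u_n'-\chi\,(z_2^n)'$ tend to $0$ at each end of $(0,\tau)$. Since $z_1^n=(z_2^n)'+(\lambda_n-a_2)z_2^n$, so does $y^n-\chi z^n$. Thus $y^n(0^+)=\xi^n$ and $y^n(\tau^-)=0$. The $y^n$ are therefore the modes of the solution given by Lemma~\ref{lem:wp}(ii), and that solution vanishes at time $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
If \eqref{rank} and \eqref{res} hold, pass to the form \eqref{normal} and take $v=v_T[y_0]$. Its support has length at most $1$, so \eqref{cost} gives the $L^2$ bound. The regularity of $y$ comes from Lemma~\ref{lem:wp}(ii).

If \eqref{rank} fails, some $V\ne0$ is orthogonal to $B$ and $AB$, hence to $e^{tA}B$ for all $t$. By \eqref{mode}, $V\cdot y^1(T)=V\cdot e^{TA_1}y_0^1$ for every control, and this is nonzero for suitable $y_0$.

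If \eqref{rank} holds and \eqref{res} fails, pass to \eqref{normal} and choose $n\ne l$ with $\mu_2-\lambda_n=\mu_1-\lambda_l$. The row vector $(1,\mu_i)$ is a left eigenvector of $A$ for $\mu_i$. Hence
\[
w=b_n^{-1}(y_1^n+\mu_2y_2^n)-b_l^{-1}(y_1^l+\mu_1y_2^l)
\]
satisfies $w'=(\mu_2-\lambda_n)w$ for every control. Data with $w(0)\ne0$ cannot be steered to zero.
\end{proof}

\section{Boundary controllability of the nonlinear system}\label{sec:nonlin}

In this section $T>0$ is fixed, and \eqref{res} and \eqref{normal} hold.

\subsection{Null controllability of the non-homogeneous system}

Let $Y_\tau[\xi]=E(\cdot)\xi+Wv_\tau[\xi]$ be the controlled trajectory of Proposition~\ref{prop:control}. It vanishes for $t\ge\tau$. By Lemma~\ref{lem:wp}(ii) and \eqref{cost},
\begin{equation}\label{traj}
\|Y_\tau[\xi](t)-E(t)\xi\|_\infty\le C_Te^{M/\tau}\|\xi\|_{\Hm}\qquad(0\le t\le T).
\end{equation}
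Put
\[
\tau(s)=\frac{T-s}3,\qquad\rho(t)=e^{-6M/(T-t)} .
\]
If $s\le t\le s+\tau(s)$, then $T-t\ge\frac23(T-s)$, and therefore
\begin{equation}\label{weight}
e^{M/\tau(s)}\rho(s)^2=e^{-9M/(T-s)}\le\rho(t).
\end{equation}

\begin{proposition}\label{prop:source}
Let $y_0\in(\Hm)^2$ with $z_2\in C^0(\QT)$, and let $F/\rho^2\in L^\infty(Q_T)^2$. The control
\begin{equation}\label{vsup}
v(t)=v_{T/3}[y_0](t)+\int_0^Tv_{\tau(s)}[F(s)](t-s)\,ds
\end{equation}
is of class $C^1$ and is linear in $(y_0,F)$. The corresponding solution of the non-homogeneous system belongs to the class \eqref{class}, vanishes at time $T$, and satisfies
\begin{equation}\label{source}
\|y_2/\rho\|_\infty\le C_T\big(\|y_0\|_{\Hm}+\|z_2\|_\infty+\|F/\rho^2\|_\infty\big).
\end{equation}
\end{proposition}

\begin{proof}
As a function of $t$, the integrand in \eqref{vsup} vanishes for $t\le s$. By \eqref{cost} and \eqref{weight}, it is bounded in $C^1(\R)$ uniformly in $s$. So $v\in C^1$ and $v(0)=0$, and Lemma~\ref{lem:wp} gives a solution in the class \eqref{class}. Variation of constants in \eqref{mode} and Fubini's theorem give
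\begin{equation}\label{ysup}
y(t)=Y_{T/3}[y_0](t)+\int_0^tY_{\tau(s)}[F(s)](t-s)\,ds .
\end{equation}
Since $T-s\ge\tau(s)$, it follows that $y(T)=0$.

The first term of \eqref{ysup} vanishes for $t\ge T/3$. By \eqref{traj}, its second component is therefore bounded by $C_T\rho(t)(\|y_0\|_{\Hm}+\|z_2\|_\infty)$. The integrand vanishes unless $t\le s+\tau(s)$. In that case \eqref{max}, \eqref{traj} and \eqref{weight} bound it by
\[
C_Te^{M/\tau(s)}\|F(s)\|_\infty\le C_T\,\rho(t)\,\|F/\rho^2\|_\infty .
\]
This proves \eqref{source}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:fixed}

By Lemma~\ref{lem:wp}(iii), case (a) follows from case (b) after decreasing $\delta$. So assume (b). By \eqref{hyp}, $f(y)=f(0,y_2)$.

Let $X$ be the Banach space of $u\in C^0(\QT)$ with $\|u\|_X=\|u/\rho\|_\infty<\infty$. For $u\in X$, let $\Gamma u$ be the component $y_2$ given by Proposition~\ref{prop:source} with $F=f(0,u)$. By linearity, \eqref{source} and \eqref{hyp}, there is $C_1$, independent of $y_0$ and $\delta$, such that
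\[
\|\Gamma0\|_X\le C_1\delta,\qquad\|\Gamma u-\Gamma\tilde u\|_X\le C_1\big(\|u\|_X+\|\tilde u\|_X\big)\|u-\tilde u\|_X .
\]
Take $r=1/(4C_1)$ and $\delta=r/(2C_1)$. On the closed ball of $X$ with centre $0$ and radius $r$, the map $\Gamma$ is $\frac12$-Lipschitz, and it sends this ball into itself. At its fixed point $F=f(y)$. So the control \eqref{vsup} yields a solution of \eqref{sys} in the class \eqref{class} with $y(T)=0$.

Let $\tilde y$ be another solution in this class, with the same datum and control. Then $y-\tilde y=E*(f(y)-f(\tilde y))$. By \eqref{max} and \eqref{hyp},
\[
\|(y_2-\tilde y_2)(t)\|_\infty\le C_T\|y_2+\tilde y_2\|_\infty\int_0^t\|(y_2-\tilde y_2)(s)\|_\infty\,ds .
\]
Gronwall's lemma gives $y_2=\tilde y_2$, and hence $y=\tilde y$. \qed

\appendix
\section{Appendix: data in $\Hm\times\Hp$ when $\alpha\ge1$}

We determine what remains of \cite[Theorem 1.3]{AHS} for $\alpha\ge1$ when the hypothesis \eqref{small} is kept. The natural requirement is $y_2\in L^4(Q_T)$: for $f(y)=(0,y_2^2)$ it says exactly that $f(y)\in L^2(Q_T)^2$, as the definition of a solution demands.

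\begin{proposition}
\begin{enumerate}
\item[(i)] If $1\le\alpha\le5/3$, Theorem~\ref{thm:main} holds for data $y_0\in\Hm\times\Hp$ satisfying \eqref{small}, with $C^0(\QT)$ replaced by $L^4(Q_T)$ in \eqref{class}.
\item[(ii)] If $5/3<\alpha<2$, there are $A$ and $f$ satisfying \eqref{res}, \eqref{normal} and \eqref{hyp}, and arbitrarily small data in $\Hm\times\Hp$, for which \eqref{sys} has no solution, whatever $T>0$ and $v\in L^2(0,T)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $u\in H^2_\alpha$. Since $u(1)=0$ and $\alpha\le5/3$, the Cauchy--Schwarz inequality gives $u(x)^2\le\frac32x^{-2/3}\|u\|_{\Hp}^2$. Hardy's inequalities, for $u$ (which vanishes at $1$) and for $x^\alpha u'$ (which vanishes at $0$), give
\[
\|x^{-1/3}u\|_{L^2}\le6\|x^{2/3}u'\|_{L^2}\le6\|x^{\alpha-1}u'\|_{L^2}\le12\|Lu\|_{L^2}.
\]
Hence $\int_0^1u^4\le C\|u\|_{\Hp}^2\|Lu\|_{L^2}^2$, and \eqref{en1} yields
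\begin{equation}\label{L4}
\|S(\cdot)u_0+S*G\|_{L^4(Q_T)}\le C\big(\|u_0\|_{\Hp}+\|G\|_{L^2(Q_T)}\big).
\end{equation}
As in Lemma~\ref{lem:wp}(iii), it follows that $\|z_2\|_{L^4(Q_T)}\le C_T\delta$.

Now let $F=\rho^2G$ with $G\in L^2(Q_T)^2$. The integrand of \eqref{vsup} has $C^1$ norm at most $C\|G(s)\|_{L^2}$, so again $v\in C^1$, \eqref{ysup} holds and $y(T)=0$. By \eqref{max}, \eqref{traj} and \eqref{weight}, the integrand of \eqref{ysup} is bounded pointwise by
\[
C_T\,\rho(t)\big(S(t-s)|G(s)|+\|G(s)\|_{L^2}\big).
\]
With \eqref{L4}, this gives
\[
\|y_2/\rho\|_{L^4(Q_T)}\le C_T\big(\delta+\|F/\rho^2\|_{L^2(Q_T)}\big).
\]
By H\"older's inequality, the contraction argument of Section~\ref{sec:fixed} applies unchanged in the space $\{u:\ u/\rho\in L^4(Q_T)\}$.

For uniqueness, suppose that two solutions agree up to a time $t_0\in[0,T)$, and let $D=(t_0,t_0+h)\times(0,1)$. By \eqref{max} and \eqref{L4},
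\[
\|y_2-\tilde y_2\|_{L^4(D)}\le C_T\|y_2+\tilde y_2\|_{L^4(D)}\|y_2-\tilde y_2\|_{L^4(D)} .
\]
For small $h$ this forces agreement up to $t_0+h$. So the solutions agree on $[0,T]$.

\smallskip
(ii) We use the method of rescaled test functions; see \cite{MP}. Take $a_1=0$ and $0<a_2<\min_{m\ne n}|\lambda_m-\lambda_n|$, so that \eqref{res} holds. Take $f(y)=(0,y_2^2)$ and
\[
y_0=\big(0,\ \varepsilon(x^{-1/3}-1)\big),\qquad\varepsilon>0 .
\]
Then $y_{0,2}\in\Hp$ because $\alpha>5/3$. Suppose that $y$ is a solution. Comparing modes, with $\langle1,\Phi_n\rangle=b_n/\lambda_n$, we find
\[
w(t):=\int_0^ty_1(s)\,ds=\int_0^t\big(1-S(t-s)1\big)v(s)\,ds ,
\]
so $|w|\le\|v\|_{L^1(0,T)}$.

Fix a nonzero $\eta\in C_c^\infty(1,2)$, and $\theta\in C_c^\infty(-1,1)$ with $\theta(0)=1$. For small $h>0$, test the second equation against $\psi(t,x)=\theta(t/h^{2-\alpha})^4\eta(x/h)^4$:
\[
\int_0^1y_{0,2}\,\psi(0,\cdot)+\iint_{Q_T}y_2^2\psi=\iint_{Q_T}y_2\,(L\psi-\psi_t-a_2\psi)+\iint_{Q_T}w\,\psi_t .
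\]
We have $|L\psi|+|\psi_t|+\psi\le Ch^{\alpha-2}\psi^{1/2}$, and the support of $\psi$ in $Q_T$ has measure at most $h^{3-\alpha}$. By Young's inequality, the first term on the right is at most $\iint_{Q_T} y_2^2\psi+Ch^{\alpha-1}$. Therefore
\[
c\,\varepsilon h^{2/3}\le Ch^{\alpha-1}+Ch\|v\|_{L^1(0,T)} .
\]
Since $\alpha-1>2/3$, this is impossible as $h\to0$.
\end{proof}

\end{document}
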